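# Optimal Experiments to Compare Bandit and Reinforcement Learning Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many users does a platform need to find out which of two learning algorithms earns more over a horizon of $T$ users? Current designs, including Artificial Replay, deploy both algorithms and restart them until the estimate is precise. We determine the minimax number of users over all designs, and attain it without deploying either algorithm. Suppose both algorithms have expected regret at most $R$, in a sense that is stable under adding a few users to the population, and depart from an optimal rule at most $R^2$ times on average. For a fixed action set, estimating their performance gap to within $\varepsilon$ takes $\Theta(TR^2\log(T/R)/\varepsilon^2)$ users. Designs that only deploy the two algorithms need $\Theta(T^2R/\varepsilon^2)$, whatever estimator they use. The optimal design, *Shuffled Replay*, logs uniformly random actions and replays the log in many random orders. It is exactly unbiased, treats the algorithms as black boxes, and covers contextual bandits and episodic reinforcement learning with arbitrary observation spaces. The analysis turns a bound on the mean of the regret into a bound on the variance of the estimator, through hypercontractivity for global functions.

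## 1 Introduction

A platform that introduces new products has to choose the algorithm that learns which of them to show. The natural experiment gives each candidate its own $T$ users and compares the total rewards. This naïve design is expensive, because a whole run yields a single observation.

Meng, Chen, and Gao (2026) proposed Artificial Replay (AR), in which the second algorithm reuses the rewards collected by the first. In a multi-armed bandit, AR is unbiased and uses $T+o(T)$ users when both regrets are sublinear. Its variance is $o(T)$ if the numbers of suboptimal pulls also have variance $o(T)$. They ask whether similar gains are possible in contextual bandits and reinforcement learning. Behind their work lies a more basic question: **how many users does the comparison require, and which design achieves that number?**

Sharing rewards removes the noise that two runs have in common. It leaves the variation in the regret itself. An algorithm with expected regret $R$ may lock onto a bad action with probability $R/T$, and one must restart it about $T/R$ times to see this once. Rare failures of this kind are a known feature of asymptotically optimal bandit algorithms (Fan and Glynn 2024).

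We show that there is no need to wait for them. A log of order $T\log(T/R)$ users contains exponentially many possible runs, and together these runs represent the rare failures in about the right proportion. Our design, *Shuffled Replay* (SR), averages over them. We make three contributions.

- **A variance bound from expected regret.** Let $B$ be the number of action sequences available for one user. With $n$ users, SR is unbiased and has variance $O(BTR^2\log(T/R)/n)$, with no assumption on the variance or tails of the regret (Theorem 2). The size of the context or state space does not enter.

- **The minimax cost of a comparison.** No design, however adaptive or biased, improves on the dependence of SR on $T$, $R$ and $\varepsilon$, including the logarithm (Theorem 3). For $R\ge\sqrt T$ we also determine the dependence on $B$, up to that logarithm. For bandit algorithms with a worst-case regret guarantee, the rate at fine precision is $TR^2/\varepsilon^2$ (Theorem 4).

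- **A separation from deployment.** Every design that only deploys the candidates, including AR, has worst-case cost of order at least $T^2R/\varepsilon^2$. For logarithmic regret and constant relative precision, this is $T^2/\log T$ users, against $T\log T$ for SR.

### 1.1 Literature Review

Our study belongs to the literature on *experiments that compare learning algorithms*. The closest works are Meng et al. (2026) and Wen (2026). Wen couples several contextual bandit policies along a tree, obtains $T+o(T)$ reward queries for no-regret policies, and proves optimality within a class of tree couplings. Both papers produce one exact trajectory per policy, and their variance guarantees involve the fluctuations of the realized regret. We optimize over all designs, and our lower bound for deployment applies to both of theirs.

The second related area is *offline evaluation*. A single pass of SR is the replay evaluator of Li et al. (2011), developed further by Dudík et al. (2012) and, for reinforcement learning, by Mandel et al. (2016). Nicol et al. (2014) already average replay over bootstrap resamples, and averaging without replacement gives a U-statistic (Hoeffding 1948). The ingredients of SR are thus classical; its variance bound and optimality are new. Praharaj et al. (2026) fit a simulator and obtain confidence intervals for a fixed horizon as the log grows, whereas we determine how the log must scale with the horizon. Luo and Barber (2024) prove limits on assumption-free evaluation of supervised learners. Huang et al. (2024) study the data needed to estimate rare-event probabilities of i.i.d. sums.

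Our main tool is *hypercontractivity for global functions*, due to Keevash et al. (2024). Lemma 4 is a version of the level-$d$ inequality of Keller, Lifshitz, and Marcus (2023, Theorem 1.5). We include a proof because we need real-valued functions on general spaces. It follows their induction on derivatives and iterates a Rosenthal inequality, as in Giné et al. (2000). Our contribution here is to show that a regret guarantee makes the regret of a replay global.

Section 2 formulates the problem and Section 3 presents the design. Section 4 develops the tools, Section 5 states the main results, Section 6 gives examples, and Section 7 concludes. Proofs are in the appendix.

## 2 Problem Formulation

We write $[n]=\{1,\dots,n\}$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences. All spaces are standard Borel, all maps are measurable, and $T\ge2$.

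### 2.1 Preliminary: Learning from a Stream of Users

Each user has a hidden *type* $\omega\in\Omega$, drawn independently from an unknown law $P$. Serving a user takes $H$ stages. At each stage the platform sees an observation, determined by $\omega$ and the earlier actions, and takes one of $K\ge2$ actions. At the end it receives a reward in $[0,1]$, determined by $\omega$ and all the actions. The observations, actions and reward form the user's *record*. There are $B=K^H$ action sequences.

A $K$-armed bandit has $H=1$, no observation, and a type that lists the $K$ potential rewards. A contextual bandit adds an observed context. In episodic reinforcement learning, a user is an episode and the type contains all of its randomness. No Markov property is required.

A *rule* $f$ chooses each action as a deterministic function of the current user's observations so far. Let $a(\omega,f)$ be the resulting action sequence and $V_P(f)$ the expected reward. Fix a class $\mathcal F$ of rules and set
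$$g_P(f)=\sup_{f'\in\mathcal F}V_P(f')-V_P(f).$$
We assume that at the true $P$ some $f^*\in\mathcal F$ attains the supremum.

A *policy* $\pi$ chooses a rule $f_t\in\mathcal F$ for each user $t\in[T]$, as a function of a random seed and the earlier records. Let $Y^\pi$ be its total reward. Its pseudo-regret, expected regret and expected number of deviations are
$$\Lambda^\pi=\sum_{t=1}^Tg_P(f_t),\qquad \mathrm{Reg}(\pi;P)=\mathbb E\Lambda^\pi,\qquad D(\pi;P)=\mathbb E\sum_{t=1}^Td(f_t),$$
where $d(f)=P\{\omega:a(\omega,f)\ne a(\omega,f^*)\}$. Since $g_P\le d$, we have $\mathrm{Reg}\le D\le T$. In a bandit or tabular Markov decision process (MDP) with unique optimal actions and smallest gap $\Delta$, we also have $D\le\mathrm{Reg}/\Delta$.

### 2.2 Comparing Two Policies

The target is the average treatment effect
$$\theta=\mathbb EY^{\pi_1}-\mathbb EY^{\pi_0}=\mathrm{Reg}(\pi_0;P)-\mathrm{Reg}(\pi_1;P).$$
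A *design* serves users with adaptively chosen actions, stops, and reports an estimate $\hat\theta$. It may know everything except $P$. Its *cost* is the expected number of users served. It is *$\varepsilon$-accurate* at $P$ if $|\hat\theta-\theta|\le\varepsilon$ with probability at least $3/4$.

**Deployment designs.** A deployment design consists of a fixed number of batches. Each batch serves at least $T$ new users and produces one trajectory of each policy with its standalone law. Every user served appears in at least one of these trajectories. The coupling and the estimator are arbitrary. The naïve design, AR and the design of Wen (2026) are examples.

### 2.3 Robust Regret

For types $\omega_1,\dots,\omega_k$, let
$$P[\omega_{1:k}]=\frac{TP+\delta_{\omega_1}+\dots+\delta_{\omega_k}}{T+k}.$$
This law describes a population of size $T$ to which $k$ users have been added. Define the *robust regret*
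$$\overline{\mathrm{Reg}}(\pi;P)=\sup_{k\ge0}\ \sup_{\omega_1,\dots,\omega_k\in\Omega}e^{-2k}\,\mathrm{Reg}(\pi;P[\omega_{1:k}]).$$
It is at least $\mathrm{Reg}(\pi;P)$, and ordinary regret bounds control it.

**Proposition 1.** *For every policy $\pi$:*

*(i) $\overline{\mathrm{Reg}}(\pi;P)\le\max\{1,\sup_Q\mathrm{Reg}(\pi;Q)\}$, where $Q$ ranges over the laws on $\Omega$ within total variation distance $(\log T)/T$ of $P$.*

*(ii) If $\Omega$ is finite and $T\min_\omega P(\omega)\ge36\log T$, then $\overline{\mathrm{Reg}}(\pi;P)\le\mathrm{Reg}(\pi;P)+1$.*

Part (ii) covers every Bernoulli bandit and every tabular MDP with finitely many reward values, once $T$ is large: take $\Omega$ to be the support of $P$.

We call a pair of policies **$R$-regular** at $P$ if both have $\overline{\mathrm{Reg}}\le R$ and $D\le R^2$. The second condition follows from the first if $R\ge\sqrt T$, or if there is a gap $\Delta\ge1/R$. Throughout, $1\le R\le T$ and
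$$L=2+\log(T/R).$$

## 3 A Design Using Shuffled Replay

Let $N=2BT$ and $p_T=\mathbb P(\mathrm{Bin}(N,1/B)\ge T)$. The Chernoff bound gives $p_T\ge1-e^{-T/4}$.

A *pass* of policy $\pi$ over an ordered list of $N$ records works as follows. Start $\pi$ with a fresh seed and scan the list. *Keep* a record if the current rule, given the record's observations, reproduces the record's actions. Each kept record is handed to $\pi$ as its next user, and the others are skipped. If $T$ records are kept, the pass is *complete*; it stops and outputs their total reward divided by $p_T$. Otherwise it outputs $0$.

> **Algorithm 1: Shuffled Replay**
>
> **Input:** policies $\pi_0,\pi_1$, horizon $T$, number of users $n\ge N$, number of shuffles $M$.
>
> **Phase 1 (real users).** Serve $n$ users with independent uniformly random actions and store their records.
>
> **Phase 2 (offline).** Repeat $M$ times independently: draw $N$ distinct records in uniformly random order, run one pass of each policy over them, and subtract the output of $\pi_0$ from that of $\pi_1$.
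>
> **Output:** the average $\hat\theta_{\rm SR}^{(M)}$ of the $M$ differences.

We write $\hat\theta_{\rm SR}$ for the limit as $M\to\infty$. Shuffles consume computation but no users, and $M=n$ will suffice.

## 4 Theoretical Foundations for the Analysis

Let $W_j=(\omega_j,A_j)$ be the type and action sequence of the $j$-th logged user. These pairs are i.i.d., and we also refer to them as records. By induction over the stages, a rule $f$ keeps record $j$ exactly when $A_j=a(\omega_j,f)$. This gives the basic property of replay (Li et al. 2011).

**Lemma 1.** *Scan an infinite i.i.d. list with $\pi$, using the rule $f^*$ after the $T$-th kept record. The keep indicators are i.i.d. Bernoulli$(1/B)$ and the kept types are i.i.d. with law $P$. The seed, the indicators and the kept types are mutually independent.*

**Separating regret from reward noise.** Let $X^\pi$ be the output of a pass over $W_1,\dots,W_N$, and let $X^*$ be the output for the policy that always uses $f^*$. Let $F^\pi\in[0,T]$ be the sum of $g_P(f_t)$ over the periods that the pass of $\pi$ completes.

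**Lemma 2.** *$X^\pi=X^*-F^\pi+\eta^\pi$, where $\mathbb E(\eta^\pi)^2\le C(1+D(\pi;P))$.*

The term $X^*$ cancels when two policies are compared. This is the counterpart of the variance reduction in AR. It remains to handle $F^\pi$, whose variance can be of order $TR$.

**Shuffling makes the regret global.** Let $G^\pi(w_1,\dots,w_N)$ be the average of $F^\pi$ over the seed and all orderings of the records. A bad record may ruin a run if it comes first, but after shuffling it rarely does. The next lemma shows that fixing $k$ records of a shuffled list is comparable to adding $k$ users to the population.

**Lemma 3.** *If $\overline{\mathrm{Reg}}(\pi;P)\le R$, then for every $S\subseteq[N]$ and every $w_S$,*
$$\mathbb E\,G^\pi(w_S,W_{S^c})\le e^{4|S|}R .$$

**Global functions have little low-order variance.** Let $\mathbb E_i$ integrate out $W_i$. A bounded function $G$ of $W_1,\dots,W_N$ has the orthogonal Hoeffding decomposition
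$$G=\sum_{S\subseteq[N]}G_S,\qquad G_S=\prod_{i\in S}(\mathrm{Id}-\mathbb E_i)\prod_{i\notin S}\mathbb E_i\,G .$$
Write $G^{=k}=\sum_{|S|=k}G_S$. For symmetric $G$, let $U_n[G]$ be its average over all $N$-element subsets of $n$ records. Hoeffding's variance formula gives
$$\mathrm{Var}\,U_n[G]=\sum_{k=1}^N\frac{\binom Nk}{\binom nk}\|G^{=k}\|_2^2\le\sum_{k=1}^N\Big(\frac Nn\Big)^k\|G^{=k}\|_2^2 .\tag{1}$$

**Lemma 4.** *Let $q\ge2$, $\alpha>0$ and $\beta\ge1$. Suppose that $|G|\le\alpha e^q$ and that $\mathbb E|G(w_S,W_{S^c})|\le\alpha\beta^{|S|}$ for all $S$ and $w_S$. Then, with $\Gamma$ depending only on $\beta$,*
$$\|G^{=k}\|_2\le\alpha(\Gamma\sqrt q)^k\qquad\text{for all }k\ge0 .$$

Lemmas 3 and 4 give $\|(G^\pi)^{=k}\|_2^2\le R^2(CL)^k$. The variance due to rare failures therefore sits at high orders $k$. Independent restarts reduce every order by the same factor, while SR reduces order $k$ by $(N/n)^k$.

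## 5 Statistical Properties of the SR Design

### Unbiasedness

**Theorem 1.** *For all policies, all $P$, $n\ge N$ and $M\ge1$, we have $\mathbb E\hat\theta_{\rm SR}^{(M)}=\mathbb E\hat\theta_{\rm SR}=\theta$.*

### Variance Reduction

**Theorem 2.** *Let $D=\max_iD(\pi_i;P)$.*

*(i) For all $n\ge N$,*
$$\mathrm{Var}(\hat\theta_{\rm SR})\le C\,\frac{BT}{n}\Big(1+D+\max_i\mathrm{Var}\,\Lambda^{\pi_i}\Big).$$

*(ii) If both policies have $\overline{\mathrm{Reg}}(\pi_i;P)\le R$, then for $n\ge CBTL$,*
$$\mathrm{Var}(\hat\theta_{\rm SR})\le C\,\frac{BT}{n}\big(R^2L+D\big).$$

*(iii) In a $K$-armed bandit, suppose both policies have expected regret at most $R$ on every instance with rewards in $[0,1]$, where $R\ge\sqrt T$. Then for $n\ge CKTL$,*
$$\mathrm{Var}(\hat\theta_{\rm SR})\le CR^2\Big[\frac{KT}n+\Big(\frac{KTL}{n}\Big)^2\Big].$$

*Parts (ii) and (iii) also hold for $\hat\theta^{(M)}_{\rm SR}$ when $M\ge n$.*

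Part (i) extends the $o(T)$ variance guarantee of AR to contextual bandits and reinforcement learning. Part (ii) is the main estimate: it replaces the variance of the regret by the square of its robust mean, at the price of a logarithm.

**Remark 1 (Many policies).** The log does not depend on the policies. Given $J$ candidates that form $R$-regular pairs, take the median of the estimates from $O(\log(J/\delta))$ independent logs. By Chebyshev's and Hoeffding's inequalities, $O(BTR^2L\log(J/\delta)/\varepsilon^2)$ users give all pairwise effects to within $\varepsilon\le R$, with probability at least $1-\delta$.

### Optimality

Fix $K$ and $H$. Let $n^*$ be the infimum of the numbers $n$ with the following property: for every model as in Section 2.1 and every pair of policies, some design is $\varepsilon$-accurate with cost at most $n$ at each $P$ where the pair is $R$-regular. Define $n^{\rm dep}$ in the same way using only deployment designs.

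**Theorem 3 (Minimax cost).** *There are universal constants $c,C>0$ such that the following hold whenever $1/c\le R\le cT$ and $0<\varepsilon\le cR$.*

*(i) SR attains the upper bound in*
$$c\,\frac{TR^2L}{\varepsilon^2}\le n^*\le C\,\frac{BTR^2L}{\varepsilon^2}.$$

*(ii) Deployment designs satisfy*
$$c\,\frac{T^2R}{\varepsilon^2}\le n^{\rm dep}\le C\,\frac{T^2R}{\varepsilon^2}.$$

*(iii) If $R\ge\sqrt T$, then*
$$c\,\frac{T\min\{BR^2,\,TR\}}{\varepsilon^2}\le n^*\le C\,\frac{T\min\{BR^2L,\,TR\}}{\varepsilon^2}.$$

*(iv) If $\overline{\mathrm{Reg}}$ is replaced by $\mathrm{Reg}$ in the definition of regularity, then $n^*\ge cT^2R/\varepsilon^2$.*

Part (iii) shows that the factor $B$ cannot be removed in general. Part (iv) shows that some stability of the regret is necessary to improve on the naïve design.

The next theorem is stated purely in terms of the usual worst-case regret.

**Theorem 4 (Worst-case guarantees).** *Consider $K$-armed bandits with rewards in $[0,1]$. Let $200\sqrt{KT}\le R\le cT$ and $0<\varepsilon\le cR/L$. For any two policies with expected regret at most $R$ on every instance, SR is $\varepsilon$-accurate on every instance with $CKTR^2/\varepsilon^2$ users. For some such pair, any design that is $\varepsilon$-accurate on every instance has worst-case cost at least $cTR^2/\varepsilon^2$, and at least $cT^2R/\varepsilon^2$ if it is a deployment design.*

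For fixed $K$ and policies with minimax-optimal regret, the cost is thus of order $T^2/\varepsilon^2$, against $T^{5/2}/\varepsilon^2$ for deployment.

**Remark 2 (Scope).** These are minimax statements, and the lower bounds use policies built for the purpose. For a particular pair whose regret is well concentrated, AR can be as precise as SR while exposing far fewer users to poor actions.

## 6 Examples

Repeating an unbiased design and averaging leaves the product of cost and variance unchanged. We therefore use this product to compare designs.

### 6.1 Example 1: KL-UCB Versus UCB1 in a Bernoulli Bandit

A polynomial gap already appears for two standard algorithms. The failure mechanism is the one identified by Fan and Glynn (2024).

**Proposition 2.** *Compare KL-UCB (Garivier and Cappé 2011) with UCB1 (Auer et al. 2002) on two Bernoulli arms with means $0.55$ and $0.5$. For large $T$, the product of cost and variance is at least $T^{1.84}$ for AR. For SR with $n\ge CT\log T$, it is $O(T\log^3T)$.*

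### 6.2 Example 2: Contextual Bandits with Arbitrary Contexts

Let $\mathcal F$ be a finite class of maps from contexts to actions. Exp4 has regret $O(\sqrt{KT\log|\mathcal F|})$ for every joint law of contexts and rewards (Lattimore and Szepesvári 2020, Chapter 18). Any two policies with a distribution-free bound $R\ge\sqrt T$ are $R$-regular at every $P$. SR estimates their gap without bias, to within any fixed fraction of $R$, from $O(KT\log T)$ users. Contexts need not repeat, and no clustering or smoothing is used.

### 6.3 Example 3: Reinforcement Learning in a Tabular MDP

Fix an episodic tabular MDP with finitely many reward values and unique optimal actions. Take any two algorithms with regret $O(\log T)$ on this MDP. Proposition 1(ii) and Theorem 2(ii) give SR a cost–variance product of $O(T\log^3T)$.

For the naïve design, the product is at least of order $T^2$ whenever the reward of $f^*$ is random. Indeed, each total reward is within $O(\log T)$ in $L^1$ of a sum of $T$ independent rewards of $f^*$. Sharing data therefore does improve the comparison of reinforcement learning algorithms, which answers the closing question of Meng et al. (2026).

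## 7 Conclusion and Future Directions

In the worst case, the cheapest way to compare two low-regret algorithms is to collect one randomized log and replay it many times. For a fixed action set, the users of a logarithmic number of runs determine the gap to within a constant fraction of the regret bound, even when rare failures dominate that regret.

Two questions remain. One is the exact logarithmic factor in Theorem 4 when $\varepsilon>R/L$. The other is how far structure, such as linear rewards or Markov transitions, can reduce the factor $B$.

## A Proofs of Statements in Sections 2 and 4

In this appendix, $\Lambda$ is always computed with the gaps $g_P$, even when the users are drawn from another law $Q$. If $Q=P[\omega_{1:k}]$, then $|V_Q-V_P|\le k/T$, so $|g_Q-g_P|\le2k/T$ and
$$|\mathbb E_Q\Lambda-\mathrm{Reg}(\pi;Q)|\le2k.\tag{2}$$

### A.1 Proof of Proposition 1

Regret is at most $T$, so the terms with $k\ge\frac12\log T$ in the definition of $\overline{\mathrm{Reg}}$ are at most $1$. For smaller $k$, the law $Q=P[\omega_{1:k}]$ is within total variation distance $k/T$ of $P$. This proves (i).

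For (ii), let $k<\frac12\log T$, and let $k_\omega$ count the added users of type $\omega$. Then $Q(\omega)\le P(\omega)+k_\omega/T\le\frac32P(\omega)$. By the Chernoff bound, the $Q$-probability that type $\omega$ occurs more than $2TP(\omega)$ times among $T$ users is at most $e^{-TP(\omega)/18}\le T^{-2}$. There are at most $T$ types. Outside these events, the likelihood ratio of $Q^{\otimes T}$ to $P^{\otimes T}$ is at most
$$\prod_\omega\Big(1+\frac{k_\omega}{TP(\omega)}\Big)^{2TP(\omega)}\le e^{2k}.$$
Since $\Lambda\le T$, (2) gives $\mathrm{Reg}(\pi;Q)\le e^{2k}\mathrm{Reg}(\pi;P)+1+2k$. Finally, $1+2k\le e^{2k}$. ∎

### A.2 Proof of Lemma 1

Condition on the seed, all the types, and $A_1,\dots,A_{j-1}$. The rule in force at record $j$ is then determined, and exactly one of the $B$ equally likely values of $A_j$ is kept. Hence the indicators are i.i.d. Bernoulli$(1/B)$ and independent of the seed and the types. Selecting from the i.i.d. types with these independent indicators gives the remaining claims. ∎

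### A.3 Proof of Lemma 2

Extend the list to an infinite one. Let $r_j$ be the reward in record $j$, and let $\phi_j$ be the rule of $\pi$ in force there. Let $I_j$ indicate that record $j$ is among the first $T$ kept by $\pi$, and define $I_j^*$ likewise for $f^*$. Set
$$\mathcal M=\sum_{j\le N}\Big[I_j\big(r_j-V_P(\phi_j)\big)-I_j^*\big(r_j-V_P(f^*)\big)\Big].$$
If both passes are complete, then $\mathcal M=p_T(X^\pi-X^*)+F^\pi$, so $|\eta^\pi-\mathcal M|\le CTe^{-T/4}$. The complementary event has probability at most $2e^{-T/4}$, and on it $|\eta^\pi-\mathcal M|\le CT$. Thus $\mathbb E(\eta^\pi-\mathcal M)^2\le C$.

The summands of $\mathcal M$ are martingale differences with respect to the seed and the earlier records. The square of the $j$-th is at most $|I_j-I_j^*|+I_jg_P(\phi_j)$.

Let $\sigma$ be the first index at which either scan has kept $T$ records, and let $\chi=\sum_{j\le\sigma}|I_j-I_j^*|$. After $\sigma$, the other scan needs at most $\chi$ more records, so $\sum_j|I_j-I_j^*|\le2\chi$. The event $\{j\le\sigma\}$ is determined by the past, and on it
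$$\mathbb P(I_j\ne I_j^*\mid\text{past})=2d(\phi_j)/B=2\,\mathbb E[I_j\,d(\phi_j)\mid\text{past}].$$
By Lemma 1, $\mathbb E\chi\le2D(\pi;P)$. Therefore $\mathbb E\mathcal M^2\le4D(\pi;P)+\mathrm{Reg}(\pi;P)\le5D(\pi;P)$. ∎

### A.4 Proof of Lemma 3

Let $k=|S|$. Since $G^\pi\le T$, we may assume $k\le T$. Call the fixed records *planted*, and let $\omega_1^\circ,\dots,\omega_k^\circ$ be their types. We must bound $\mathbb EF^\pi$ when they occupy uniformly random distinct positions in $[N]$ and all other records, called *ordinary*, are i.i.d. Append infinitely many ordinary records and continue the scan as in Lemma 1. Then $F^\pi\le\Lambda$, the pseudo-regret of all $T$ periods.

Apply the proof of Lemma 1 conditionally on the planted positions. It shows that the keep indicators of the ordinary records are i.i.d. Bernoulli$(1/B)$ and independent of those positions. It also shows that the kept ordinary types $\tilde\omega_1,\tilde\omega_2,\dots$ are i.i.d. with law $P$. These types and the seed are independent of each other and of the positions and indicators.

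For $I\subseteq[k]$ and an injection $\tau:I\to[T]$, define two objects.

- $\Lambda_{I,\tau}$ is the pseudo-regret of $\pi$, with the given seed, when user $\tau(i)$ has type $\omega^\circ_i$ for each $i\in I$ and the other users have types $\tilde\omega_1,\tilde\omega_2,\dots$ in order.
- $\mathcal E_{I,\tau}$ is the event that, among the kept ordinary records and the planted records indexed by $I$, ordered by position, record $i$ has rank $\tau(i)$ for each $i\in I$.

These two objects are independent. Suppose $I$ indexes the planted records that are among the first $T$ kept, and $\tau$ gives their periods. Then $\mathcal E_{I,\tau}$ occurs and $\Lambda=\Lambda_{I,\tau}$. As pseudo-regret is nonnegative,
$$\mathbb E\Lambda\le\sum_{I,\tau}\mathbb P(\mathcal E_{I,\tau})\,\mathbb E\Lambda_{I,\tau}.\tag{3}$$

Let $\nu\sim\mathrm{Bin}(N-k,1/B)$ count the kept ordinary records in the first $N$ positions, and let $\ell=|I|$. By exchangeability of the positions, given $\nu$, all $(\nu+\ell)!/\nu!$ possible rank assignments are equally likely. Hence
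$$\mathbb P(\mathcal E_{I,\tau})\le\mathbb E\frac{\nu!}{(\nu+\ell)!}=\frac{B^\ell\,(N-k)!}{(N-k+\ell)!}\,\mathbb P\big(\mathrm{Bin}(N-k+\ell,1/B)\ge\ell\big)\le T^{-\ell},$$
where the last step uses $N-k\ge BT$.

Now integrate the seed-averaged pseudo-regret against the measure $(P+T^{-1}\sum_i\delta_{\omega_i^\circ})^{\otimes T}$ and expand the product. All terms are nonnegative, and each $T^{-|I|}\mathbb E\Lambda_{I,\tau}$ appears as a separate term. With $Q=P[\omega^\circ_{1:k}]$, this measure equals $(1+k/T)^TQ^{\otimes T}$. By (2) and (3),
$$\mathbb E\Lambda\le(1+k/T)^T\,\mathbb E_Q\Lambda\le e^k(e^{2k}R+2k)\le e^{4k}R.\qquad∎$$

### A.5 Proof of Lemma 4

We use the following inequality of Pinelis (1994, Theorem 4.1). There is a universal $\kappa$ such that, for $q\ge2$ and martingale differences $\zeta_i$ with values in a separable Hilbert space,
$$\Big\|\sum_i\zeta_i\Big\|_q\le\kappa\sqrt q\,\Big\|\Big(\sum_i\mathbb E\big[|\zeta_i|^2\mid\text{past}\big]\Big)^{1/2}\Big\|_q+\kappa q\Big(\sum_i\mathbb E|\zeta_i|^q\Big)^{1/q}.\tag{4}$$

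For a bounded Hilbert-valued function $\Psi$ of the records, let $\partial_{S,w}\Psi$ be $\prod_{i\in S}(\mathrm{Id}-\mathbb E_i)\Psi$ evaluated at $W_S=w$. It is a function of the other coordinates, with Hoeffding decomposition $\sum_{S'\supseteq S}\Psi_{S'}(w,\cdot)$. In particular,
$$\|\partial_{S,w}\Psi\|_2^2=\sum_{S'\supseteq S}\|\Psi_{S'}(w,\cdot)\|_2^2.\tag{5}$$
Writing $dw$ for the law of the relevant records, put
$$[\Psi]_j=\Big(\sum_{|S|=j}\int\|\partial_{S,w}\Psi\|_2^q\,dw\Big)^{1/q}.$$

**Step 1: a moment bound.** We claim that if $\Psi$ is homogeneous of degree $k$, meaning $\Psi=\Psi^{=k}$, then
$$\|\Psi\|_q\le(\kappa\sqrt q)^k\sum_{j=0}^k\binom kj q^{j/2}\,[\Psi]_j.\tag{6}$$
We use induction on $k$, for all separable Hilbert spaces at once. The case $k=0$ is trivial.

For $k\ge1$, the terms $\zeta_i=\sum_{\max S=i}\Psi_S$ are martingale differences with sum $\Psi$. Let $\zeta_i^w$ be $\zeta_i$ with $W_i$ set to $w$. It is homogeneous of degree $k-1$ in $W_1,\dots,W_{i-1}$. The family $\Psi'=(w\mapsto\zeta_i^w)_{i\le N}$ takes values in a direct sum of $L^2(dw)$ spaces and is also homogeneous of degree $k-1$. Inequality (4) reads
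$$\|\Psi\|_q\le\kappa\sqrt q\,\|\Psi'\|_q+\kappa q\Big(\sum_i\int\|\zeta_i^w\|_q^q\,dw\Big)^{1/q}.$$

The quantity $\|\partial_{S,w}\Psi'\|_2^2$ is the part of the sum (5) with $\max S'\notin S$. Hence $[\Psi']_j\le[\Psi]_j$. Similarly, for $S\subseteq[i-1]$, the quantity $\|\partial_{S,w'}\zeta_i^w\|_2^2$ is the part of the sum for $\|\partial_{S\cup\{i\},(w',w)}\Psi\|_2^2$ with $\max S'=i$. Hence
$$\sum_i\int[\zeta_i^w]_j^q\,dw\le[\Psi]_{j+1}^q.$$
The induction hypothesis and Minkowski's inequality now give
$$\|\Psi\|_q\le(\kappa\sqrt q)^k\sum_{j=0}^{k-1}\binom{k-1}j\Big(q^{j/2}[\Psi]_j+q^{(j+1)/2}[\Psi]_{j+1}\Big).$$
Pascal's rule yields (6).

**Step 2: induction on the level.** Set $\Gamma=\max\{1+\beta,12\kappa\}$. We prove the lemma by induction on $k$, for all $G$, $\alpha$ and $N$ at once. For $k=0$ it says $|\mathbb EG|\le\alpha$.

Let $k\ge1$, $\Psi=G^{=k}$ and $x=\|\Psi\|_2$, and suppose that $x>\alpha(\Gamma\sqrt q)^k$. Take $|S|=j$ with $1\le j\le k$. Expanding $\prod_{i\in S}(\mathrm{Id}-\mathbb E_i)$ shows that $\partial_{S,w}G$ satisfies the hypotheses with $\alpha(1+\beta)^j$ in place of $\alpha$. Its part of degree $k-j$ is $\partial_{S,w}\Psi$. By induction,
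$$\|\partial_{S,w}\Psi\|_2\le\alpha(1+\beta)^j(\Gamma\sqrt q)^{k-j}\le xq^{-j/2}.$$
By (5), we also have $\sum_{|S|=j}\int\|\partial_{S,w}\Psi\|_2^2\,dw=\binom kjx^2\le2^kx^2$. Since $q^{1/q}\le2$ and $q\ge2$,
$$[\Psi]_j\le(xq^{-j/2})^{1-2/q}(2^kx^2)^{1/q}\le x\,q^{-j/2}\,2^j\,2^{k/2}.$$
This also holds for $j=0$, as $[\Psi]_0=x$. Then (6) gives $\|\Psi\|_q\le(3\sqrt2\,\kappa\sqrt q)^kx$.

Finally, $\|G\|_{q/(q-1)}\le\|G\|_1^{1-1/q}\|G\|_\infty^{1/q}\le e\alpha$. Hölder's inequality gives
$$x^2=\mathbb E[G\Psi]\le e\alpha(3\sqrt2\,\kappa\sqrt q)^kx\le\alpha(12\kappa\sqrt q)^kx,$$
a contradiction. ∎

## B Proofs of Statements in Sections 5 and 6

### B.1 Proof of Theorem 1

A random ordered selection of $N$ distinct records is an i.i.d. list. Extend it to an infinite one. By Lemma 1, the first $T$ kept records form a standalone run of $\pi$. This run is independent of the event that the pass is complete, which has probability $p_T$. Hence $\mathbb EX^\pi=\mathbb EY^\pi$. ∎

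### B.2 Proof of Theorem 2

Let $\rho=N/n$, and let $\bar\eta^\pi$ be the average of $\eta^\pi$ over seeds and orderings. By Lemma 2,
$$\hat\theta_{\rm SR}=U_n[G^{\pi_0}]-U_n[G^{\pi_1}]+U_n[\bar\eta^{\pi_1}]-U_n[\bar\eta^{\pi_0}].$$
By (1) and Jensen's inequality, each of the last two terms has variance at most $C\rho(1+D)$. It remains to bound $\mathrm{Var}\,U_n[G]$ for $G=G^\pi$, where $\pi$ is either policy.

**(i)** By (1), $\mathrm{Var}\,U_n[G]\le\rho\,\mathrm{Var}\,F^\pi$. On a complete pass, $F^\pi=\Lambda^\pi$. Thus $\mathbb E(F^\pi-\Lambda^\pi)^2\le T^2e^{-T/4}\le C$, and the claim follows.

**(ii)** We have $0\le G\le T\le Re^L$. By Lemma 3, Lemma 4 applies with $\alpha=R$, $\beta=e^4$ and $q=L$. For $n\ge4\Gamma^2BTL$ we have $\Gamma^2\rho L\le1/2$, and (1) gives
$$\mathrm{Var}\,U_n[G]\le\rho\|G^{=1}\|_2^2+R^2\sum_{k\ge2}(\Gamma^2\rho L)^k\le\rho\|G^{=1}\|_2^2+2R^2(\Gamma^2\rho L)^2.\tag{7}$$
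Since $\|G^{=1}\|_2^2\le\Gamma^2R^2L$, this is at most $2\Gamma^2\rho R^2L$.

**(iii)** The hypothesis implies $\overline{\mathrm{Reg}}\le R$. By (7), it suffices to show that $v=\|G^{=1}\|_2^2\le CR^2$.

Here $G$ depends on each record only through its arm and reward $(A,r)$. Let $\lambda$ be their law. Put $\bar g=\mathbb EG$, which we may assume is positive, and $\psi=\mathbb E[G\mid W_1]-\bar g$. Then $v=N\mathbb E\psi^2$. With $R'=e^4R$, Lemma 3 gives $0\le\bar g+\psi\le R'$, so $|\psi|\le R'$. Define the probability law $\lambda'=(1+\psi/(2R'))\lambda$. We bound $\mathbb E_{\lambda'}G$ from both sides.

Under the probability law $(G/\bar g)\lambda^{\otimes N}$, each record has density $1+\psi/\bar g\le R'/\bar g$ with respect to $\lambda$. Apply Jensen's inequality under this law, together with $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. This gives
$$\mathbb E_{\lambda'}G\ge\bar g\exp\Big(\frac{v}{2R'\bar g}-\frac v{4R'\bar g}\Big)\ge\frac v{4R'}.$$

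Let $Q$ be the bandit instance whose arm $a$ has reward law $\lambda'(\cdot\mid A=a)$. Scanning an infinite i.i.d. $\lambda'$ list produces a run of $\pi$ on $Q$, so $\mathbb E_{\lambda'}G\le\mathbb E_Q\Lambda$. Since $\lambda'(A=a)\ge1/(2K)$, the Cauchy–Schwarz inequality bounds the change in each arm's mean:
$$|\mu_a(Q)-\mu_a(P)|=\frac{\big|\mathbb E[\mathbb I\{A=a\}(r-\mu_a(P))\psi]\big|}{2R'\,\lambda'(A=a)}\le\frac{\sqrt{K\,\mathbb E\psi^2}}{R'}=\frac1{R'}\sqrt{\frac v{2T}}.$$
Hence $\mathbb E_{\lambda'}G\le R+\sqrt{2Tv}/R'$. The two bounds give $v\le4RR'+4\sqrt{2Tv}$, so $v\le8RR'+32T\le CR^2$.

**Finitely many shuffles.** Given the log, the $M$ differences are i.i.d. with mean $\hat\theta_{\rm SR}$. The additional variance is at most $\mathbb E(X^{\pi_1}-X^{\pi_0})^2/M$. By Lemma 2 and $\mathbb E(F^\pi)^2\le TR$, this is at most $CTR/M$. For $M\ge n$ it is absorbed by the bounds in (ii) and (iii). ∎

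### B.3 Proofs of Theorems 3 and 4

**Upper bounds.** The bounds for SR follow from Chebyshev's inequality and Theorem 2. For Theorem 4, part (iii) requires $n\ge CKT(R^2/\varepsilon^2+LR/\varepsilon)$, and the first term dominates when $\varepsilon\le R/L$.

For the naïve design, $Y^\pi$ equals $TV_P(f^*)-\Lambda^\pi$ plus a martingale with variance at most $T/4$. Hence $\mathrm{Var}\,Y^\pi\le2TR+T/2$, and $O(TR/\varepsilon^2)$ batches of $2T$ users suffice. This proves the remaining upper bounds.

**Tools for the lower bounds.** In all the constructions, nothing is observed before the reward. The model is then a bandit whose $B$ arms are the action sequences. Write $\mathrm{kl}$ for the Bernoulli divergence, and recall that $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$.

Suppose a design is $\varepsilon$-accurate at two instances $P,P'$ whose effects differ by more than $2\varepsilon$. It then distinguishes them with error probability at most $1/4$. Let $n_a$ be its number of pulls of arm $a$, and let $P_a$ be that arm's reward law. The change-of-measure inequality for adaptive sampling with a stopping time (Kaufmann et al. 2016, Lemma 1) gives
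$$\sum_a\mathbb E_P[n_a]\,\mathrm{KL}(P_a\|P'_a)\ge\mathrm{kl}(3/4,1/4)>1/2.\tag{8}$$

Let $m=\lfloor T/2\rfloor$ and $u_z(\mu)=\mathbb P(\mathrm{Bin}(m,\mu)\le m/2-z)$. For $\sqrt m\le z\le m/4$ and $0\le h\le1/4$,
$$u_z(\tfrac12)\ge e^{-23z^2/m},\qquad u_z(\tfrac12+h)\le e^{-4hz}u_z(\tfrac12),\qquad\mathrm{kl}(\tfrac12,\tfrac12+h)\le6h^2.\tag{9}$$
For the first bound, Chebyshev's inequality gives $u_z(\frac12-\frac{2z}m)\ge\frac34$. Data processing then gives $\frac34\log(1/u_z(\frac12))-\log2\le16z^2/m$. For the second, the likelihood ratio at $s\le m/2-z$ successes is $(1+2h)^s(1-2h)^{m-s}\le e^{-4hz}$. The third follows from the bound on $\mathrm{kl}$ above.

By choosing the constant $c$ in the theorems small, we may assume that $T$, $R$, $T/R$ and $R/\varepsilon$ all exceed any given universal constant.

**Theorem 3(i).** Let $\Omega=\{0,1\}$ and $P(1)=\mu$. Arm 1 pays $\omega$ and the other arms pay $0$. Put
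$$\delta=\frac{R}{T-m},\qquad z=\sqrt{\frac{m\log(1/\delta)}{23}}.$$
Then $\sqrt m\le z\le m/4$ and $z^2\ge cTL$, and (9) gives $u_z(\frac12)\ge\delta$.

Policy $\pi_0$ always pulls arm 1. Policy $\pi_1$ pulls arm 1 for $m$ periods. If their total reward is at most $m/2-z$, then with probability $\delta/u_z(\frac12)$ it switches permanently to arm 2. Otherwise it stays with arm 1. Thus
$$-\theta=\mathrm{Reg}(\pi_1;P)=\mu R\,\frac{u_z(\mu)}{u_z(1/2)}.$$
This equals $R/2$ at $\mu=\frac12$. At $\mu=\frac12+h$ it is at most $\frac R2(1+2h)e^{-4hz}\le\frac R2e^{-2hz}$. With $h=6\varepsilon/(Rz)$, the two effects differ by at least $3\varepsilon$.

At both instances $D\le R$, and Proposition 1(ii) gives $\overline{\mathrm{Reg}}\le R/2+1$. So the pair is $R$-regular at both. By (8) and (9), the cost is at least $1/(12h^2)\ge cTR^2L/\varepsilon^2$.

**Theorem 3(ii) and Theorem 4.** Let arm 1 pay $3/4$, let arm 2 pay $\omega\sim\mathrm{Bernoulli}(\mu)$ with $\mu\in[\frac12,\frac58]$, and let the other arms pay $0$. Choose a base policy $\pi$ as follows. For Theorem 3, it always pulls arm 1. For Theorem 4, it is MOSS, whose regret is at most $49\sqrt{KT}\le R/4$ on every instance with rewards in $[0,1]$ (Audibert and Bubeck 2009).

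With probability $1-R/(4T)$, each of $\pi_0,\pi_1$ follows $\pi$. Otherwise it pulls arm 2 for $m$ periods. After these periods, $\pi_0$ switches permanently to arm 1. Policy $\pi_1$ does the same unless their total reward is at most $m/2-\sqrt m$, in which case it stays with arm 2.

On every instance, each policy has regret at most $\mathrm{Reg}(\pi;P)+R/4$. The pair therefore meets the hypothesis of Theorem 4. For Theorem 3, it is $R$-regular on the instances above, by Proposition 1(ii) and $D\le8\,\mathrm{Reg}\le4R$.

The base policy cancels from the effect:
$$-\theta=\frac R{4T}(T-m)\Big(\frac34-\mu\Big)u_{\sqrt m}(\mu).$$
By (9), this is at least $e^{-23}R/32$ at $\mu=\frac12$. At $\mu=\frac12+h$ it is at most $e^{-4h\sqrt m}$ times its value at $\frac12$. So $h=C\varepsilon/(R\sqrt m)$ separates the effects by more than $2\varepsilon$. Only arm 2 distinguishes the two instances, and (8) gives, at $\mu=\frac12$,
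$$\mathbb E[n_2]\ge\frac1{12h^2}\ge c\,\frac{TR^2}{\varepsilon^2}.$$
This is the lower bound for general designs in Theorem 4.

At $\mu=\frac12$, arm 2 has gap $1/4$ and each policy has regret at most $R/2$. A batch of a deployment design therefore pulls arm 2 at most $4R$ times in expectation. The design needs at least $cTR/\varepsilon^2$ batches, each with at least $T$ users.

**Theorem 3(iii).** Let $b=\min\{B-1,\lfloor T/R\rfloor\}$ and $\Omega=\{0,1,\dots,b\}$. Each nonzero type has probability $p/b$, where $p\le1/T$. Arm $a\in[b]$ pays $1$ to type $a$ and $1/2$ to every other type. The remaining arms pay $0$.

Policy $\pi_0$ always pulls arm 1. Policy $\pi_1$ pulls uniformly random arms in $[b]$ for $m$ periods. If it has seen a reward of $1$, then with probability $s=bR/T$ it switches permanently to arm $b+1$. Otherwise it continues with arm 1.

Under $Q=P[\omega_{1:k}]$, the nonzero types have total mass at most $(1+k)/T$. The gaps within $[b]$ are thus at most $(1+k)/(2T)$, and $\pi_1$ sees a reward of $1$ in the first $m$ periods with probability at most $(1+k)/(2b)$. Both regrets under $Q$ are at most $(1+k)(1+R)/2\le e^{2k}R$. Since $D\le T\le R^2$, the pair is $R$-regular. Moreover,
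$$-\theta=\Big(\frac12+\frac p{2b}\Big)(T-m)\,s\,\Big[1-\Big(1-\frac pb\Big)^m\Big],\qquad-\frac{d\theta}{dp}\ge\frac{sT^2}{24b}\quad\text{on }[0,1/T].\tag{10}$$
Take $p=1/(2T)$ and $p'=p+72\varepsilon/(RT)\le1/T$. The effects differ by at least $3\varepsilon$. Each pull has divergence at most
$$\frac{2(p'-p)^2}{bp'}\le\frac{C\varepsilon^2}{bTR^2}.$$
The claim follows from (8) and $b\ge\frac12\min\{B,T/R\}$.

**Theorem 3(iv).** Use the last construction with $b=s=1$, $p=R/(2T^2)$ and $p'=p+72\varepsilon/T^2\le R/T^2$. At both instances, $\mathrm{Reg}\le D\le Tmp'\le R$. By (10), the effects differ by at least $3\varepsilon$. Each pull has divergence at most $C\varepsilon^2/(T^2R)$, and (8) completes the proof. ∎

### B.4 Proof of Proposition 2

Both policies have regret $O(\log T)$ on this instance (Auer et al. 2002; Garivier and Cappé 2011). The bound for SR follows from Proposition 1(ii) and Theorem 2(ii).

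For AR, we may let both policies read the same two i.i.d. reward stacks (Meng et al. 2026, Theorem 1). In period $t$, the KL-UCB index of an arm with $j$ pulls and empirical mean $\hat\mu$ is
$$\max\{y:\ j\,\mathrm{kl}(\hat\mu,y)\le\log t+3\log\log t\}.$$
Fix $y<\frac12$ such that $\gamma=\log(0.45)/\log(1-y)<1.155$, and let
$$\ell=\Big\lceil\frac{\log T+3\log\log T}{-\log(1-y)}\Big\rceil.$$
Let $\mathcal E$ be the event that the first $\ell$ rewards of the better arm are $0$ and that every running average of the other stack exceeds $y$. A random walk with positive drift stays positive forever with positive probability, so $\mathbb P(\mathcal E)\ge T^{-\gamma-o(1)}$.

On $\mathcal E$, the index of the better arm is at most $y$ once it has $\ell$ pulls, while the other index always exceeds $y$. Hence KL-UCB pulls the better arm at most $\ell$ times.

The number of suboptimal pulls of UCB1 has mean $O(\log T)$ and variance $O(\log^2T)$ (Meng et al. 2026, Proposition 2). It therefore exceeds $T/2$ with probability $O(T^{-2}\log^2T)$. By Hoeffding's inequality, the first $T$ partial sums of both stacks are within $T^{2/3}$ of their means, except with probability $o(T^{-2})$.

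Consequently, with probability at least $T^{-\gamma-o(1)}$, the two total rewards differ by at least
$$0.05\,(T/2-\ell)-4T^{2/3}\ge T/50.$$
Since $|\theta|=O(\log T)$, the AR estimator has variance at least $T^{2-\gamma-o(1)}$, which exceeds $T^{0.84}$ for large $T$. Its cost is at least $T$. ∎
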